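# THE EXACT WORST-CASE RATE OF RELATIVE VALUE CONVERGENCE FOR NONSTATIONARY FINITE-STATE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Morton and Wecker's theorem concerns a convergent stationary problem with finitely many states, compact action sets and a unique optimal policy. It says that relative values converge at rate $\alpha r$, where $\alpha$ is the discount factor and $r$ is the modulus of the subdominant eigenvalue of the optimal chain. We study what becomes of this rate without stationarity or uniqueness.

Consider the problems whose infinite horizon equations have a solution with a given bound on its span and with optimal transition matrices in a given set $V$. Suppose that departures from the optimal transitions in period $t$ are penalized on a nonincreasing scale $\delta_t\ge0$, and put $\gamma=\liminf\delta_t^{1/t}$. Let $r$ be the asymptotic Hajnal measure of $V$. Let $m$ be the largest geometric rate at which a chain driven by $V$ can evade a deterministic moving target. If $r>0$ and $\alpha m<1$, the worst-case convergence rate is exactly
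$$\alpha\,r^{\theta}m^{1-\theta},\qquad \theta=\frac{\log(\alpha m)}{\log(\alpha m\gamma)}.$$
For $\alpha\le1$ and $0<r<1$ we find exactly when the rate $\alpha r$ survives. The condition is $\gamma=1$ if $\alpha m<1$, and $t\delta_t\to\infty$ if $\alpha m=1$. When ties are unrestricted we obtain the exact worst-case error for every horizon. A two-state example shows that Morton and Wecker's own nonstationary extension is false as stated.

## 1. Introduction

We ask how quickly the relative values of a finite horizon Markov decision process settle down as the horizon grows, when the data may change from period to period. The answer indicates how far ahead a planner must forecast.

For a convergent stationary problem with a unique optimal policy, Morton and Wecker [10, Corollary 9.1] give the order $O((\alpha\lambda)^n)$ for every $\lambda>r(P)$, where $P$ is the optimal transition matrix. They derive it from a nonstationary statement [10, Theorem 7], in which ergodicity is required only of the optimal matrices. Bray [3] found their proof incomplete and gave a new proof of the stationary result.

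The stationary theory has since gone further. Federgruen, Schweitzer and Tijms [5] studied multistep contraction, extending White [16]. Schweitzer and Federgruen [14] showed that undiscounted convergence with finitely many actions is always geometric. Akian, Gaubert and Nussbaum [1] allow ties, and bound the rate by a nonlinear spectral radius formed from all optimal actions. Lee [9] describes two stages of convergence, controlled by the joint spectral radii of all policies and of all optimal policies. Finite horizon geometric bounds are given by Mustafin, Sheng and Baumann [11] and, for relaxed and restarted iterations, by Zurek and Chen [17]. All of these results concern the iterates of one operator. Nonstationary results typically impose ergodicity on all policies [2], [8], or require the data to converge [4].

Our central result is the exact worst-case rate when ergodicity is assumed only of one optimal chain. Two further quantities enter. The first is the decay rate $\gamma$ of the margins by which the optimal actions win. The second is the *evasion radius* $m$, which measures how long the optimal chain can avoid a moving target. Working back from the horizon, the worst-case error shrinks at rate $\alpha m$ until it falls below the margins, and at rate $\alpha r$ afterwards. This gives the formula in the abstract. The case $\gamma=1$ is Morton and Wecker's rate, and the case $\gamma=0$ includes arbitrary ties. Moving targets have been studied for random walks by Sousi and Winkler [15] and by Oliveira and Peres [12], and we use an estimate from [12] in §6.

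In §2 we set out the model. In §3 the evasion measure is defined, and Theorems 1 and 2 show that it gives the worst-case error when ties are unrestricted. In §4, Theorem 3 gives the exact rate, and Theorem 4 treats its attainment by a single problem. In §5, Theorem 5 settles the case $\alpha=m=1$, $0<r<1$, and Theorem 6 extends the stationary result to stationary ergodic data when $\alpha\le1$. In §6, Theorem 7 shows that $r<m$ whenever $r<1$, and Theorem 8 evaluates $m$ for reversible chains with nonnegative eigenvalues. Two examples follow. We do not determine the rate when $\alpha>1$, $\alpha m\ge1$ and $\gamma=1$ all hold.

## 2. The Model

This section defines the error of a finite horizon problem and the class of problems over which it is maximized. The assumptions and definitions are as follows.

1. The periods are $t=1,2,\dots$ and the states are $1,\dots,N$, with $N\ge2$. The discount factor is $\alpha>0$.

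2. In period $t$ and state $i$, an action $z$ from a compact set $Z_t(i)$ gives a reward $q_t(i,z)$ and a row $p_t(i,z)$ of transition probabilities. Both are continuous in $z$.

3. The values for horizon $n$ are $v^n_{n+1}=0$ and
$$v_t^n(i)=\max_z\{q_t(i,z)+\alpha p_t(i,z)v^n_{t+1}\}.$$

4. We write $\operatorname{sp}(x)=\max x-\min x$. For probability rows, $\|p-p'\|=\frac12\sum_j|p_j-p'_j|$, so that $|(p-p')x|\le\|p-p'\|\operatorname{sp}(x)$. The vector of ones is $\mathbf 1$, and $\mathbf 1_j$ is the indicator of state $j$.

5. Each problem is assumed to come with a *regular solution* of the infinite horizon equations. This means vectors $h_t$ and numbers $g_t$ with $\sup_t\operatorname{sp}(h_t)<\infty$ and
$$h_t(i)+g_t=\max_z\{q_t(i,z)+\alpha p_t(i,z)h_{t+1}\}.$$
One exists if $\alpha<1$ and the rewards are bounded, or if the relative values converge to uniformly bounded limits.

6. The *opportunity cost*, or simply the cost, of an action is
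$$c_t(i,z)=h_t(i)+g_t-q_t(i,z)-\alpha p_t(i,z)h_{t+1}\ge0.$$
We fix actions $z_t^*(i)$ of cost zero. Their transition matrix is $P_t$, with rows $P_t(i)$.

7. The *error* is $\varepsilon_t^n=\operatorname{sp}(v_t^n-h_t)$. Within a factor of two, it is the max norm distance between the relative values $v_t^n-v_t^n(N)\mathbf 1$ and $h_t-h_t(N)\mathbf 1$.

8. Let $\delta_1\ge\delta_2\ge\dots\ge0$. Let $\phi:[0,1]\to[0,1]$ be nondecreasing and vanish exactly at $0$. A problem *has margins* $\delta_t$ if
$$c_t(i,z)\ge\delta_t\,\phi(\|p_t(i,z)-P_t(i)\|)\quad\text{for all }t,i,z.\tag{1}$$
We put $\gamma=\liminf_t\delta_t^{1/t}$.

9. Fix a nonempty set $V$ of transition matrices and a number $B>0$, together with $\alpha$, $\phi$ and $(\delta_t)$. The *worst-case error* $W_n$ is the supremum of $\varepsilon_1^n$ over all problems that satisfy (1) and have $P_t\in V$ and $\operatorname{sp}(h_t)\le B$ for all $t$. The *worst-case rate* is $\limsup_n W_n^{1/n}$.

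If $\delta_t\equiv0$, condition (1) is empty. At the other extreme, a stationary problem with $h_t\equiv h$ and a unique optimal policy satisfies (1) with $\delta_t\equiv1$. To see this, let $\phi(\eta)$ be the smaller of $1$ and the least cost of an action whose row is at distance at least $\eta$ from the optimal row. It is positive for $\eta>0$ by compactness.

Fix the horizon $n$. Up to a constant vector, $v_t^n-h_t$ equals the vector $x_t$ defined by
$$x_{n+1}=-h_{n+1},\qquad x_t=T_tx_{t+1},\qquad T_tx(i)=\max_z\{\alpha p_t(i,z)x-c_t(i,z)\}.\tag{2}$$
These operators have the standard properties
$$T_t0=0,\qquad \alpha P_tx\le T_tx\le\alpha(\max x)\mathbf 1,\qquad \operatorname{sp}(T_tx-T_tx')\le\alpha\operatorname{sp}(x-x').\tag{3}$$

To construct a problem it is enough to prescribe the rows, the vectors $h_t$, and nonnegative costs with a zero in each state and period. Item 6, with $g_t=0$, then defines the rewards.

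## 3. Evasion Measures and Convergence with Ties

We first recall the Hajnal measure [7] and define the evasion measure. Theorem 1 bounds the error by the evasion measure of the optimal chain. A construction then shows that the bound is exact.

DEFINITION 1. The Hajnal measure of $P$ is $\tau(P)=\max_{i,i'}\|P(i)-P(i')\|$. It is the operator norm of $P$ for the span. Let $\tau_k$ be its supremum over products of $k$ matrices from $V$. The asymptotic Hajnal measure of $V$ is $r=\lim_k\tau_k^{1/k}$. For $V=\{P\}$ this is $r(P)$, by the spectral radius formula.

DEFINITION 2. Let $D_j$ be the identity matrix with its $j$th diagonal entry replaced by $0$. The *evasion measure* of $P_t,\dots,P_n$ is
$$e(P_t,\dots,P_n)=\max_{i,\;j_{t+1},\dots,j_{n+1}}\big(P_tD_{j_{t+1}}P_{t+1}D_{j_{t+2}}\cdots P_nD_{j_{n+1}}\mathbf 1\big)(i).$$
Let $e_k$ be its supremum over sequences of $k$ matrices from $V$, with $e_0=1$. The *evasion radius* of $V$ is $m=\lim_ke_k^{1/k}$.

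We call $(j_s)$ a *target*. The quantity maximized is the probability that the chain started from $X_t=i$ has $X_s\ne j_s$ for $t<s\le n+1$. Thus $m$ is the joint spectral radius [13] of the matrices $PD_j$, $P\in V$.

Both $\tau_k$ and $e_k$ are submultiplicative. Hence the limits exist, $\tau_k\ge r^k$ and $e_k\ge m^k$. Also $m\ge1/N$, because a target can stay away from a path of most probable transitions.

THEOREM 1. *In every problem,*
$$\varepsilon_t^n\le\alpha^{n+1-t}\,e(P_t,\dots,P_n)\operatorname{sp}(h_{n+1}).\tag{4}$$
*The right side also bounds the cost of any action that is optimal in period $t$ for horizon $n$.*

PROOF. Put $y_s=(\max x_s)\mathbf 1-x_s\ge0$, and let $j_s$ be a state at which $x_s$ is largest. Then $y_s=D_{j_s}y_s$ and $\max y_s=\varepsilon_s^n$. By (3),
$$y_s\le\alpha(\max x_{s+1})\mathbf 1-\alpha P_sx_{s+1}=\alpha P_sD_{j_{s+1}}y_{s+1}.$$
The matrices are nonnegative, so this inequality can be iterated. Since $y_{n+1}\le\operatorname{sp}(h_{n+1})\mathbf 1$, we obtain (4).

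If $z$ attains the maximum in (2), then
$$c_t(i,z)=\alpha p_t(i,z)x_{t+1}-x_t(i)\le\alpha(P_tD_{j_{t+1}}y_{t+1})(i),$$
and the same iteration applies. Q.E.D.

In particular, if $\alpha m<1$, convergence of the relative values need not be assumed.

DEFINITION 3. Given matrices $P_1,P_2,\dots$, periods $t\le n$ and a target $j_{t+1},\dots,j_{n+1}$, the *target problem* is as follows. In every period $s$, each state $i$ has an action with row $P_s(i)$ and cost $0$. For $t<s\le n$, state $j_s$ also has a *jump*, which leads to $j_{s+1}$ with certainty and costs $\delta_s$. We take $h_{n+1}=-B\mathbf 1_{j_{n+1}}$ and all other $h_s=0$. The *advantage* at state $i$ is
$$A=\alpha x_{t+1}(j_{t+1})-\delta_t-\alpha P_t(i)x_{t+1}.$$

Suppose we add a jump from $i$ to $j_{t+1}$ in period $t$, at cost $\delta_t$. If $A\ge0$, this changes $x_t$ to $x_t+A\mathbf 1_i$. Condition (1) holds with or without the added jump.

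LEMMA 1. *Let $L=n+1-t$, and let $u_l$ be the probability that the chain started from $X_t=i$ has $X_s\ne j_s$ for $t<s\le t+l$. Then*
$$A\ge B\alpha^Lu_L-\sum_{l=0}^{L-1}\alpha^lu_l\,\delta_{t+l}.\tag{5}$$

PROOF. Put $y_s=x_s(j_s)\mathbf 1-x_s$, so that $y_{n+1}=BD_{j_{n+1}}\mathbf 1$. For $t<s\le n$, the jump gives $x_s(j_s)\ge\alpha x_{s+1}(j_{s+1})-\delta_s$. At the other states $x_s$ agrees with $\alpha P_sx_{s+1}$. Therefore
$$y_s\ge D_{j_s}(\alpha P_sy_{s+1}-\delta_s\mathbf 1).$$
Repeated substitution in $A=\alpha P_t(i)y_{t+1}-\delta_t$ gives (5). Q.E.D.

THEOREM 2. *For any matrices $P_1,\dots,P_n$, there is a problem with $\operatorname{sp}(h_{n+1})=B$ in which (4) is an equality for $t=1$. Consequently, if $\delta_t\equiv0$, then $W_n=B\alpha^ne_n$ for every $n$.*

PROOF. Choose $i$ and a target attaining $e(P_1,\dots,P_n)$. Take the target problem with $t=1$ and zero costs. In period $1$, add a free jump to $j_2$ from some state $j_1\ne i$. Then
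$$x_1(j_1)-x_1(i)\ge A\ge B\alpha^ne(P_1,\dots,P_n).$$
Theorem 1 gives the reverse inequality. Q.E.D.

The next lemma shows that the starting state of the evading chain matters only through a constant.

LEMMA 2. *There is $\kappa>0$, depending only on $V$, with the following property. For every starting state $i$ and every $L$, some matrices from $V$ and some target give $u_L\ge\kappa m^L$.*

PROOF. Call $i'$ accessible from $i$ if some sequence of matrices from $V$, possibly empty, gives positive probability to a path from $i$ to $i'$. Fix one such sequence and path for each accessible pair. Let $2\kappa$ be the least of the probabilities of these finitely many paths.

If some state is inaccessible from $i$, a target resting there gives $u_L=1$. Otherwise choose a state $i'$, matrices and a target for which the probability of evasion from $i'$ for $L$ steps is at least $e_L/2\ge m^L/2$. Precede them by the fixed sequence leading from $i$ to $i'$, with a target that differs from the fixed path at every step. The whole target is then evaded with probability at least $\kappa m^L$. Keeping only the first $L$ steps cannot lower this probability. Q.E.D.

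One consequence is that $m$ governs the worst-case horizon needed for a correct first decision.

COROLLARY 2.1. *Let $\alpha m<1$. Consider the problems with $P_t\in V$ and $\operatorname{sp}(h_t)\le B$ in which every action other than $z_t^*(i)$ costs at least $\delta$. Let $n(\delta)$ be the largest horizon for which, in some such problem, one of those other actions is optimal in period $1$. Then $n(\delta)\sim\log\delta/\log(\alpha m)$ as $\delta\to0$.*

PROOF. By Theorem 1, any such horizon has $\delta\le B\alpha^ne_n$, which gives the upper estimate. For the lower estimate take $t=1$ and $\delta_s\equiv\delta$. Lemmas 1 and 2 give
$$A\ge\kappa B(\alpha m)^n-\delta\sum_{l\ge0}\alpha^le_l,$$
and the series converges. Whenever the right side is positive, the added jump is the optimal first action. Q.E.D.

## 4. Margins and the Exact Convergence Rate

Once the error is smaller than the margins, it evolves almost as it would under the optimal policy alone. Lemma 3 makes this precise. Theorem 3 combines it with Theorem 1 and shows that the resulting rate cannot be improved.

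LEMMA 3. *Let $x_s=T_sx_{s+1}$ for $t\le s<t+k$, with $x_{t+k}$ arbitrary. Suppose that in each of these periods every action with $\|p_s(i,z)-P_s(i)\|>\eta$ costs at least $\alpha\operatorname{sp}(x_{s+1})$. Then*
$$\operatorname{sp}(x_t)\le\alpha^k\{\tau(P_t\cdots P_{t+k-1})+k\eta\}\operatorname{sp}(x_{t+k}).$$

PROOF. Write $x_s=\alpha P_sx_{s+1}+d_s$, where
$$d_s(i)=\max_z\{\alpha(p_s(i,z)-P_s(i))x_{s+1}-c_s(i,z)\}.$$
Actions at distance more than $\eta$ give a nonpositive term. Hence
$$0\le d_s(i)\le\alpha\eta\operatorname{sp}(x_{s+1})\le\eta\,\alpha^{t+k-s}\operatorname{sp}(x_{t+k}).$$
The result follows on taking spans in
$$x_t=\alpha^kP_t\cdots P_{t+k-1}x_{t+k}+\sum_{s=t}^{t+k-1}\alpha^{s-t}P_t\cdots P_{s-1}d_s.\qquad\text{Q.E.D.}$$

DEFINITION 4. Put $a=\max\{0,-\log(\alpha m)\}$ and $b=-\log\gamma\in[0,\infty]$. If $a+b>0$, put $\theta=a/(a+b)$. For $\alpha m<1$ this equals $\log(\alpha m)/\log(\alpha m\gamma)$.

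THEOREM 3. *Suppose that $\alpha m<1$ or $\gamma<1$. Then*
$$\limsup_{n\to\infty}W_n^{1/n}\le\alpha\,r^\theta m^{1-\theta},$$
*where $0^0=1$. Equality holds if $r>0$.*

PROOF. The letter $C$ denotes constants that do not depend on the problem, the period or the horizon.

*Upper bound.* If $\theta=0$, Theorem 1 suffices. Let $\theta>0$, so that $\alpha m<1$ and $\gamma>0$. Fix $0<\theta'<\theta$ and $\lambda>r$. Since $a(1-\theta')>b\theta'$, every $\mu>m$ close enough to $m$ satisfies
$$\alpha\mu<1,\qquad(\alpha\mu)^{1-\theta'}<\gamma^{\theta'}.$$
Choose $k$ and $\eta\in(0,1)$ with $\tau_k+k\eta\le\lambda^k$, and put $t_0=k\lfloor\theta'n/k\rfloor$.

We have $\liminf_n\delta_{t_0}^{1/n}\ge\gamma^{\theta'}$. By Theorem 1, for large $n$ and all $t\le t_0$,
$$\alpha\varepsilon_{t+1}^n\le C(\alpha\mu)^{n-t}\le C(\alpha\mu)^{n-t_0}\le\phi(\eta)\delta_{t_0}\le\phi(\eta)\delta_t.$$
By (1), Lemma 3 therefore applies to each of the $t_0/k$ consecutive blocks of length $k$ that make up periods $1,\dots,t_0$. Using Theorem 1 once more,
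$$\varepsilon_1^n\le(\alpha\lambda)^{t_0}\varepsilon_{t_0+1}^n\le C(\alpha\lambda)^{t_0}(\alpha\mu)^{n-t_0}.$$
Take $n$th roots, and then let $\lambda\downarrow r$, $\mu\downarrow m$ and $\theta'\uparrow\theta$.

*Lower bound.* Let $r>0$. Problems with a single action give
$$W_n\ge B\alpha^n\tau_n\ge B(\alpha r)^n,\tag{6}$$
which settles the case $\theta=1$.

For the remaining case we first prove an inequality that holds for all $\alpha$ and all margins. Let $t\le n$ and $L=n+1-t$. Choose a product $\Pi=P_1\cdots P_{t-1}$ from $V$ with $\tau(\Pi)\ge r^{t-1}/2$. Since $\tau(\Pi)\le\sum_i\operatorname{sp}(\Pi\mathbf 1_i)$, some state $i$ has $\operatorname{sp}(\Pi\mathbf 1_i)\ge r^{t-1}/(2N)$. For this starting state, choose $P_t,\dots,P_n$ and a target by Lemma 2.

Compare the target problem with and without the jump from $i$ in period $t$. If $A\ge0$, their vectors $x_1$ differ by $A\alpha^{t-1}\Pi\mathbf 1_i$. One of the two has at least half the span of this difference. By (5) and $u_l\le e_l$,
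$$W_n\ge\frac{(\alpha r)^{t-1}}{4N}\Big\{\kappa B(\alpha m)^L-\sum_{l=0}^{L-1}\alpha^le_l\,\delta_{t+l}\Big\}.\tag{7}$$
If $A<0$, the expression in braces is negative and (7) is trivial.

Now let $\theta<\theta'<1$ and $M=(1-\theta')/\theta'$. Then $b>aM$, that is, $\gamma<\min(1,\alpha m)^M$. We can therefore choose $\gamma'>\gamma$ and $\mu>m$, with $\alpha\mu\ne1$, such that
$$\gamma'\max(1,\alpha\mu)^M<(\alpha m)^M.$$
There are infinitely many $t$ with $\delta_t\le(\gamma')^t$. For these take $L=\lceil Mt\rceil$ and $n=t+L-1$. The sum in (7) is at most
$$C(\gamma')^t\max(1,\alpha\mu)^L=o((\alpha m)^L).$$
For large $t$ the expression in braces is thus at least $\frac12\kappa B(\alpha m)^L$. Since $t/n\to\theta'$, the worst-case rate is at least $\alpha r^{\theta'}m^{1-\theta'}$. Let $\theta'\downarrow\theta$. Q.E.D.

In the definition of $W_n$, the problem may depend on the horizon. The next theorem removes this dependence when the optimal matrix is constant.

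THEOREM 4. *Let $V=\{P\}$, $r>0$ and $\alpha m<1$, and let every $\delta_t$ be positive. Then the class defining $W_n$ contains a problem with*
$$\limsup_{n\to\infty}(\varepsilon_1^n)^{1/n}=\alpha\,r^\theta m^{1-\theta}.$$
*In each state and period it has at most two actions, exactly one of which has cost zero.*

PROOF. On complex row vectors with sum zero, $P$ has spectral radius $r$. So there is a row $\ell$ with $\ell\mathbf 1=0$, $\ell P=\zeta\ell$, $|\zeta|=r$ and $\sum_j|\ell_j|=1$. It satisfies $|\ell x|\le\operatorname{sp}(x)$. Fix $i$ with $\ell_i\ne0$. If $\theta=1$, use a single action and $h_t\equiv-B\mathbf 1_i$.

Otherwise take $\theta_k\downarrow\theta$ with $\theta<\theta_k<1$. Choose pairs $t_k\le n_k$ successively, as in the last paragraph of the preceding proof with $\theta'=\theta_k$, and with $t_k>n_{k-1}+1$ as large as needed below. In periods $t_k,\dots,n_k$ install the target problem supplied by Lemma 2 for the starting state $i$, together with its vector $h_{n_k+1}$. For horizon $n_k$ its advantage satisfies
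$$A_k\ge\tfrac12\kappa B(\alpha m)^{n_k+1-t_k}.$$
Include or omit the jump from $i$ in period $t_k$, so that $|\ell x_{t_k}|\ge|\ell_i|A_k/2$ for this horizon. Later installations do not affect it.

Take $t_k$ so large that, by Theorem 1, all actions optimal for horizon $n_k$ in periods up to $n_{k-1}$ cost less than $\delta_{n_{k-1}}$. Then no earlier jump is used, and $x_1=(\alpha P)^{t_k-1}x_{t_k}$. Hence
$$\varepsilon_1^{n_k}\ge|\ell x_1|\ge\tfrac14\kappa B|\ell_i|\,(\alpha r)^{t_k-1}(\alpha m)^{n_k+1-t_k}.$$
For $t_k$ large, the $n_k$th root of the right side exceeds $\alpha r^{\theta_k}m^{1-\theta_k}-1/k$. Theorem 3 supplies the matching upper bound. Q.E.D.

## 5. The Undiscounted Boundary Case and Ergodic Data

For $\alpha\le1$, Theorem 3 leaves open only the case $\alpha=m=\gamma=1$. The value $m=1$ arises, for instance, whenever a matrix in $V$ has a transient state. Theorem 1 then gives no decay, and the margins themselves must reduce the error. Lemma 4 measures this effect. Its passage from small to large errors by nonexpansiveness is the device used for a single operator in [1].

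LEMMA 4. *Let $\alpha\le1$, $0<\eta\le1$, $\delta>0$ and $\operatorname{sp}(h_{n+1})\le B$. Call a block $I=\{t,\dots,t+k-1\}\subseteq\{1,\dots,n\}$ protected if, in each of its periods, every action with $\|p_s(i,z)-P_s(i)\|>\eta$ costs at least $\delta$. Put*
$$\beta_I=\min\{1,\ \tau(P_t\cdots P_{t+k-1})+k\eta\}.$$
*For a protected block,*
$$\varepsilon_t^n\le\alpha^k\{\varepsilon_{t+k}^n-(1-\beta_I)\min(\varepsilon_{t+k}^n,\delta)\}.\tag{8}$$
*For any family of disjoint protected blocks,*
$$\varepsilon_1^n\le B\alpha^n\exp\Big(\frac{B}{\eta\delta}\Big)\prod_I\beta_I.\tag{9}$$

PROOF. Let $T=T_t\cdots T_{t+k-1}$ and $x=x_{t+k}$. If $\operatorname{sp}(x)\le\delta$, then (8) follows from Lemma 3 and (3). Otherwise put $x'=\delta x/\operatorname{sp}(x)$. Then
$$\operatorname{sp}(Tx)\le\operatorname{sp}(Tx-Tx')+\operatorname{sp}(Tx')\le\alpha^k\{\operatorname{sp}(x)-\delta+\beta_I\delta\},$$
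which is again (8).

Going back from the horizon, each period multiplies the error by at most $\alpha$. A block of the family entered with error at most $\delta$ contributes the further factor $\beta_I$. Every other block of the family lowers the error by at least $(1-\beta_I)\delta$, so over those blocks $\sum(1-\beta_I)\le B/\delta$. Since $\beta_I\ge\eta$, we have $-\log\beta_I\le(1-\beta_I)/\eta$. The product of $1/\beta_I$ over those blocks is therefore at most $\exp(B/(\eta\delta))$, which proves (9). Q.E.D.

THEOREM 5. *Let $\alpha=m=1$ and $0<r<1$.*

(a) *$W_n\to0$ if and only if $\sum_t\delta_t=\infty$.*

(b) *The worst-case rate equals $r$ if and only if $t\delta_t\to\infty$.*

(c) *If $t\delta_t\to0$, then $W_n^{1/n}\to1$.*

PROOF. Fix $\lambda\in(r,1)$. Choose $k$ and $\eta\in(0,1)$ with $\tau_k+k\eta\le\lambda^k$, and use the blocks $\{(j-1)k+1,\dots,jk\}$.

Suppose $\sum\delta_t=\infty$, and let $\epsilon>0$. If $\varepsilon_1^n\ge\epsilon$, then $\varepsilon_t^n\ge\epsilon$ for all $t\le n+1$. Applying (8) to block $j$ with $\delta=\phi(\eta)\delta_{jk}$ and summing gives
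$$B\ge(1-\lambda^k)\sum_{j\le n/k}\min\{\epsilon,\phi(\eta)\delta_{jk}\}.$$
Since $(\delta_t)$ is nonincreasing, the right side tends to infinity with $n$. Hence $W_n\to0$.

Suppose $t\delta_t\to\infty$. Applying (9) with $\delta=\phi(\eta)\delta_n$ gives $W_n\le\exp(o(n))\lambda^n$. Letting $\lambda\downarrow r$ and using (6), we find that the rate is $r$.

For the other assertions, (7) and $e_l\le1$ give
$$W_n\ge\frac{\kappa B}{8N}\,r^{t-1}\qquad\text{whenever}\qquad\sum_{s=t}^n\delta_s\le\frac{\kappa B}{2}.\tag{10}$$

If $\sum\delta_t<\infty$, one value of $t$ serves for all $n\ge t$. So $W_n$ does not tend to $0$.

If $t\delta_t\le C$ for infinitely many $t$, choose $\epsilon>0$ with $\epsilon C\le\kappa B/2$. For these $t$ put $n=t-1+\lfloor\epsilon t\rfloor$. By (10) the rate is at least $r^{1/(1+\epsilon)}>r$.

If $t\delta_t\to0$, then for any $\epsilon\in(0,1)$ and all large $n$, (10) applies with $t=\lceil\epsilon n\rceil$. So $\liminf W_n^{1/n}\ge r^\epsilon$. Since $W_n\le B$, this proves (c). Q.E.D.

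Our lower bounds use long runs of small margins. When the data are statistically stationary such runs are rare, and uniqueness alone suffices. The set $V$ can then be replaced by the products that actually occur.

DEFINITION 5. Let $\Delta_t(\eta)$ be the infimum of $c_t(i,z)$ over states and actions with $\|p_t(i,z)-P_t(i)\|>\eta$. For a stationary ergodic random sequence $(P_t)$, put
$$\bar r=\exp\Big\{\inf_k\frac1kE\log\tau(P_1\cdots P_k)\Big\}.$$
By the theorem of Furstenberg and Kesten [6], $\bar r$ is the almost sure limit of $\tau(P_1\cdots P_n)^{1/n}$.

THEOREM 6. *Let $\alpha\le1$. Suppose a random problem almost surely has a regular solution, with exactly one action of cost zero in each state and period. Suppose also that, for each $\eta>0$, the sequence $(P_t,\Delta_t(\eta))$ is stationary and ergodic. Then almost surely*
$$\limsup_{n\to\infty}(\varepsilon_1^n)^{1/n}\le\alpha\bar r.$$

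PROOF. Let $\lambda>\bar r$. Choose $k$, and then by monotone convergence $\eta\in(0,1)$, so that
$$E\log\min\{1,\tau(P_1\cdots P_k)+k\eta\}<k\log\lambda.$$
For $\delta>0$, let $\beta_t=\beta_I$ if $\Delta_s(\eta)\ge\delta$ throughout $I=\{t,\dots,t+k-1\}$, and let $\beta_t=1$ otherwise. Uniqueness and compactness give $\Delta_s(\eta)>0$ almost surely. Hence $E\log\beta_1<k\log\lambda$ for small $\delta$.

Put $B=\sup_t\operatorname{sp}(h_t)$. For each residue class modulo $k$, apply (9) to the protected blocks starting in that class. Multiplying the $k$ inequalities gives
$$(\varepsilon_1^n)^k\le\{B\alpha^n\exp(B/(\eta\delta))\}^k\prod_{t=1}^{n-k+1}\beta_t.$$
Birkhoff's ergodic theorem bounds the rate by $\alpha\lambda$ almost surely. Let $\lambda\downarrow\bar r$ along a sequence. Q.E.D.

REMARK. Suppose $\alpha<1$, the action sets are fixed and finite, and the data form a bounded stationary ergodic sequence. Then only uniqueness needs checking, since $h_t$ is a fixed measurable function of the data from period $t$ onward.

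REMARK. The value statement of [10, Corollary 9.1] is recovered in full. Take a stationary problem with $h_t\equiv h$ and a unique optimal policy. The order $O((\alpha\lambda)^n)$, for $\lambda>r(P)$, follows from Theorem 6 if $\alpha\le1$ and from Theorem 3 if $\alpha m<1$. For other $\alpha$, assume convergence as in [10]. Since $\varepsilon_t^n$ depends only on $n-t$, Lemma 3 then applies in all but a bounded number of final periods.

## 6. The Evasion Radius and the Hajnal Measure

We now compare the two radii in Theorem 3. They differ whenever $r<1$, which yields a criterion for the rate $\alpha r$. We then evaluate $m$ for a class of reversible chains and give examples.

THEOREM 7. (a) *$m<1$ if and only if, for some $k$, the entries of all products of $k$ matrices from $V$ are bounded below by some $\sigma>0$. For $V=\{P\}$ this means that $P$ is irreducible and aperiodic.*

(b) *$r\le m$, and the inequality is strict unless $r=1$.*

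PROOF. (a) If such $k$ and $\sigma$ exist, then $e_k\le1-\sigma$, so $m<1$.

Conversely, let $m<1$ and choose $k$ with $e_k<1$. A target resting at $j$ shows that $m\ge1-\max_iP(i,j)$ for each $P\in V$. So every column of every matrix in $V$ has an entry of at least $1-m$.

Given $P_1,\dots,P_k$ and a state $j_{k+1}$, choose $j_k,\dots,j_2$ in turn so that $P_s(j_s,j_{s+1})\ge1-m$. From any start, the chain meets this target with probability at least $1-e_k$. After the first meeting it follows the target to the end with probability at least $(1-m)^k$. We may therefore take $\sigma=(1-e_k)(1-m)^k$.

(b) There is nothing to prove if $m=1$. Let $m<1$, take $k$ and $\sigma$ from (a), and let $n$ be a multiple of $k$. Consider $x_t=P_tx_{t+1}$ for $t\le n$, with $P_t\in V$ and $\operatorname{sp}(x_1)>0$. Define $y_t$ and $j_t$ as in Theorem 1, and put $f_t=\max x_{t+1}-\max x_t\ge0$. Since $P_ty_{t+1}\le\operatorname{sp}(x_{t+1})\mathbf 1$,
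$$y_t=P_ty_{t+1}-f_t\mathbf 1\le\exp\{-f_t/\operatorname{sp}(x_{t+1})\}\,P_tD_{j_{t+1}}y_{t+1}.$$
Over a block $t,\dots,t+k-1$, the numbers $f_s$ sum to $\max x_{t+k}-\max x_t\ge\sigma\operatorname{sp}(x_{t+k})$. Each span in the block is at most $\operatorname{sp}(x_{t+k})$. The exponential factors of a block therefore have product at most $\exp(-\sigma)$.

Iterating gives $\tau_n\le\exp(-\sigma n/k)\,e_n$. Since $m>0$, it follows that $r\le\exp(-\sigma/k)\,m<m$. Q.E.D.

COROLLARY 7.1. *Let $\alpha\le1$ and $0<r<1$. If $\alpha m<1$, the worst-case rate equals $\alpha r$ if and only if $\delta_t^{1/t}\to1$. If $\alpha m=1$, it equals $\alpha r$ if and only if $t\delta_t\to\infty$.*

PROOF. Combine Theorems 3, 5 and 7(b). Q.E.D.

THEOREM 8. *Let $V=\{P\}$, where $P$ is irreducible and reversible and has nonnegative eigenvalues. Let $\rho_j$ be the spectral radius of $P$ with row and column $j$ deleted. Then $m=\max_j\rho_j$.*

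*Every stationary problem with $h_t\equiv h$ that has $P$ among its optimal matrices satisfies $\varepsilon_1^n=O((\alpha m)^n)$. One such problem, with a single tie, has $\varepsilon_1^n\ge(\alpha m)^n$ for all $n$.*

PROOF. A target resting at $j$ gives $m\ge\rho_j$. The reverse estimate is due to Oliveira and Peres [12, proof of Theorem 5], and we repeat it. Let $\nu$ be the stationary distribution, and take operator norms in $L^2(\nu)$. Then $\|P^{1/2}D_j\|^2=\|D_jPD_j\|=\rho_j$, so $\|D_jPD_{j'}\|\le(\rho_j\rho_{j'})^{1/2}$. Hence
$$e_n\le(\min_i\nu_i)^{-1/2}(\max_j\rho_j)^{n-1}.$$
This identifies $m$, and Theorem 1 gives the upper bound on the error.

For the lower bound choose $j$ with $\rho_j=m$. Take $h=-\mathbf 1_j$, and give state $j$ a second action of cost zero that stays at $j$. The maximum of $x_t$ is then always at $j$, and $y_t=\alpha D_jPy_{t+1}$. So $\varepsilon_1^n$ is $\alpha^n$ times the largest row sum of $(D_jPD_j)^n$, and that row sum is at least $\rho_j^n$. Q.E.D.

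EXAMPLE. Let the optimal chain be a queue on $1,\dots,N$ that moves up or down with probability $\frac14$ each, and stays put otherwise or when a move is blocked. The usual trigonometric eigenvectors give
$$r=\cos^2\frac{\pi}{2N},\qquad m=\rho_1=\cos^2\frac{\pi}{4N-2}.$$
As $N$ grows, $\log r/\log m\to4$. In a large undiscounted problem of this kind, ties can therefore slow asymptotic convergence by a factor of about four and no more, whatever the other actions are.

EXAMPLE. Take $N=2$ in the preceding example, so that $r=\frac12$ and $m=\frac34$. Let $\alpha=1$, $\delta_t=\frac14(\frac34)^t$ and $Z_t(i)=[-1,1]$. Define
$$p_t(1,z)=\Big(\frac{3+z^2}4,\ \frac{1-z^2}4\Big),\qquad q_t(1,z)=\frac34+\Big(\frac14-\delta_t\Big)z^2,$$
$$p_t(2,z)=\Big(\frac14,\ \frac34\Big),\qquad q_t(2,z)=\frac54-z^2.$$
Then $h_t=(-1,0)$ and $g_t=1$ form a regular solution, with costs $c_t(1,z)=\delta_tz^2$ and $c_t(2,z)=z^2$.

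The optimal action $z=0$ is unique and interior, and the second derivative of the objective there is nonzero. By Theorem 1, the relative values and policies converge for every starting period. The optimal matrix is constant, and its $k$th power differs from its limit by $O(2^{-k})$. These are the hypotheses of [10, Theorem 7], which asserts an error $O(\lambda^n)$ for every $\lambda>\frac12$.

However, (2) reduces to
$$\varepsilon_{n+1}^n=1,\qquad\varepsilon_t^n=\max\{\tfrac12\varepsilon_{t+1}^n,\ \tfrac34\varepsilon_{t+1}^n-\delta_t\}.$$
For $n=2k$, using the second term in periods $k+1,\dots,2k$ gives
$$\varepsilon_{k+1}^{2k}\ge\Big(\frac34\Big)^k-\sum_{l\ge0}\Big(\frac34\Big)^l\delta_{k+1+l}=\frac47\Big(\frac34\Big)^k.$$
Using the first term in periods $1,\dots,k$ then gives $\varepsilon_1^{2k}\ge\frac47(\frac38)^k$. The rate is at least $\sqrt{3/8}\approx0.61$, so the assertion fails.

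Here (1) holds with $\phi(\eta)=\eta$ and $\gamma=\frac34$, so $\theta=\frac12$. Theorem 3 shows that the rate is exactly $\sqrt{rm}=\sqrt{3/8}$.
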